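\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\p}{{\rm P}}
\newcommand{\logsp}{{\rm L}}
\newcommand{\nl}{{\rm NL}}
\newcommand{\np}{{\rm NP}}
\newcommand{\optl}{{\rm OptL}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\stair}{\mathrm{st}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\begin{document}

\title{Chamberlin-Courant under Domain Restrictions:\\
Logspace Equivalence with Edit Distance\\ and Tight Monotone Depth Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fitzsimmons, Hassan, and Hemaspaandra showed that a Chamberlin-Courant committee for single-peaked or single-crossing approval votes can be computed in \optl, and so in parallel time $O(\log^2 n)$. We study how far this can be improved. We show that in both domains the problem is logspace-equivalent to longest increasing subsequence and to edit distance. We then prove tight unconditional bounds on the parallel time needed to find the optimal score in two restricted models, with the axis known in advance. Dynamic programs built from maxima and sums need depth $\Theta(\log^2 m)$ for $m$ candidates, in both domains. Monotone Boolean circuits on $n \times n$ approval matrices need depth $\Theta(\log^2 n)$ for single-crossing votes, but depth $\Theta(n)$ for single-peaked votes. Finally, if a voter needs two approved committee members instead of one to be satisfied, then the \optl\ algorithm for single-peaked votes still works and the score problem is \nl-complete.
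\end{abstract}

\section{Introduction and Related Work}

In an approval-based committee (ABC) election, each voter names the candidates that she finds acceptable, and a rule selects $k$ candidates. For a very large election, we would like to spread this computation over many processors. Fitzsimmons, Hassan, and Hemaspaandra~\cite{fhh} showed that most of the standard polynomial-time ABC rules are \p-hard, which makes a good parallel algorithm unlikely.

Their positive result concerns the Chamberlin-Courant rule (CC), which maximizes the number of voters who approve some committee member. CC is \np-hard in general and polynomial-time computable for single-peaked and for single-crossing votes~\cite{bsu,el}. Fitzsimmons et al.\ place these two restricted problems, SP-CC and SC-CC, in \optl, the optimization counterpart of nondeterministic logarithmic space. This gives polynomial-size circuits of depth $O(\log^2 n)$~\cite{aj}.

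Both problems concern intervals on a line, and one may suspect that they are much easier than this bound suggests. Is the nondeterminism needed? Can the depth be reduced? Is one domain easier than the other? We are not aware of any earlier lower bound that addresses these questions. We give three kinds of answers.

\smallskip
\noindent
\textbf{Equivalence with subsequence problems.}
The \emph{score problem} of a rule asks whether some committee reaches a given score. We identify its complexity with that of three classical problems (Section~\ref{sec:equiv}).

\begin{theorem}\label{thm:equiv}
The following are equivalent under logspace many-one reductions: the CC score problem for single-peaked votes, for single-crossing votes, and for votes that are both; and the decision versions of longest increasing subsequence, longest common subsequence, and edit distance (over integer alphabets). Moreover, each of SP-CC and SC-CC can be solved in logarithmic space if and only if these problems are in \logsp.
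\end{theorem}

So removing the nondeterminism from either algorithm of~\cite{fhh} amounts to computing edit distance in logarithmic space. The space complexity of these string problems has been studied in its own right~\cite{koost,kho,cdkmr}, and we know of no logspace algorithm for them.

\smallskip
\noindent
\textbf{Tight depth bounds in restricted models.}
A superlogarithmic depth bound for general circuits would separate ${\rm NC}^1$ from \nl. We prove unconditional bounds for two standard restricted models, which are defined in Section~\ref{sec:complexity}. The proofs are in Section~\ref{sec:depth}.

\begin{theorem}\label{thm:mono}
Consider monotone Boolean circuits that decide the CC score problem from the approval matrix of $n$ voters and $n$ candidates, with the axis, committee size, and target score fixed. For the worst committee size and target, the minimum depth is
\begin{enumerate}
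\item $\Theta(\log^2 n)$ for single-crossing votes, and also for votes that are both single-crossing and single-peaked;
\item $\Theta(n)$ for single-peaked votes.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:dp}
Consider $(\max,+)$-circuits that compute the optimal CC score from affine functions of the multiplicities of a fixed list of ballots over $m$ candidates. For the worst list and committee size, the minimum depth is $\Theta(\log^2 m)$. This holds for single-peaked lists, for single-crossing lists, and for lists that are both.
\end{theorem}

The algorithms of~\cite{fhh} maximize sums of vote counts, and Theorem~\ref{thm:dp} says that no rearrangement of such a computation has asymptotically smaller depth. Theorem~\ref{thm:mono} reveals an exponential gap between the two domains. The algorithm for single-peaked votes counts the voters who approve the next committee member and do \emph{not} approve the previous one. Without negation, the problem is inherently sequential.

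\smallskip
\noindent
\textbf{Rules for which the approach is optimal.}
The threshold-$\theta$ rule maximizes the number of voters who approve at least $\theta$ committee members (see~\cite{fp,sfl}). CC is the case $\theta = 1$. For every other threshold we obtain a matching lower bound with no restriction on the model (Section~\ref{sec:threshold}).

\begin{theorem}\label{thm:threshold}
Fix $\theta \geq 2$. For single-peaked votes, a winning committee of the threshold-$\theta$ rule can be computed in \optl, and the score problem is \nl-complete.
\end{theorem}

\noindent
\textbf{Earlier techniques.}
The fast sequential algorithms for CC in~\cite{ce,svx} reduce the problem to path problems with Monge weights. Monge matrices are known to be closely tied to planar distances~\cite{co} and to string comparison~\cite{tiskin}, and these ties suggested Theorem~\ref{thm:equiv}.

The $\Omega(\log^2 n)$ monotone depth bound for connectivity in general graphs is due to Karchmer and Wigderson~\cite{kw}. Our bound uses Razborov's rank method~\cite{razborov} with a matrix built from reversible pebbling. This construction is a special case of the lifting technique of Pitassi and Robere~\cite{pr} and de Rezende et al.~\cite{lifting}. Our contribution is to realize it with paths in a plane grid, and hence with intervals. The linear bound adapts the argument of Raz and Wigderson~\cite{rw} for matching. The closest results to Theorem~\ref{thm:dp} are the depth bounds for dynamic programs on general layered graphs (see Jukna~\cite{jukna}) and the $n^{\Omega(\log n)}$ bound of Gajjar and Radhakrishnan~\cite{gr} on parametric shortest paths in planar graphs.

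\section{Preliminaries}

\subsection{Approval-Based Committee Rules}

An election has $m$ candidates, $n$ votes, and a committee size $k \leq m$. A vote is a possibly empty set of candidates, and the votes are listed one by one. A set of candidates \emph{hits} a vote if the two intersect.

\begin{definition}[Chamberlin-Courant (CC)]
The score of a committee is the number of votes that it hits. A winning committee is a set of $k$ candidates with maximum score. We denote this score by $\opt$.
\end{definition}

The votes are \emph{single-peaked} if the candidates can be ordered so that every vote is an interval. They are \emph{single-crossing} if the voters can be ordered so that the supporters of every candidate form an interval. Such an order is called an \emph{axis}. As observed in~\cite{fhh}, it follows from~\cite{kklv} that logarithmic space suffices to recognize each domain and to compute an axis.

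\subsection{Computational Complexity}\label{sec:complexity}

\logsp\ and \nl\ denote deterministic and nondeterministic logarithmic space. A function is in \optl\ if its value is the largest output on an accepting path of a nondeterministic logspace transducer~\cite{aj}. We write $\ind{E}$ for the number that is $1$ if $E$ holds and $0$ otherwise.

All gates have two inputs, and so depth measures parallel time. Our lower bounds allow nonuniform circuits of any size. A \emph{formula} is a circuit that is a tree. A circuit of depth $D$ unfolds into a formula with at most $2^D$ leaves.

A \emph{monotone circuit} has AND gates, OR gates, and constants. In Theorem~\ref{thm:mono}, its inputs are the bits ``voter $i$ approves candidate $c$.'' It must decide whether $\opt \geq T$, for fixed $k$ and $T$. It has to be correct only on elections for which the given order of the voters (for single-crossing), of the candidates (for single-peaked), or of both is an axis.

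For Theorem~\ref{thm:dp}, we fix $k$ and a list of ballots, and we let $n_p$ be the number of voters who cast the $p$th ballot. A \emph{$(\max,+)$-circuit} has gates for maximum and for addition. Each of its inputs is an arbitrary affine function of the $n_p$, with real and possibly negative coefficients. It must output $\opt$ for all nonnegative integers $n_p$.

\section{Equivalence with Subsequence Problems}\label{sec:equiv}

Our reductions go through the following problem. Consider a matrix with rows $0, \ldots, k-1$ and columns $0, \ldots, \ell-1$. A \emph{staircase} is a set of cells $(r,x_r)$, one in each row, with $x_0 \leq x_1 \leq \cdots \leq x_{k-1}$. For a real matrix $a$, let $\stair(a)$ be the largest sum of the entries on a staircase.

\begin{problem}[Staircase]
We are given a matrix $a$ of nonnegative integers in unary and an integer $T$. Decide whether $\stair(a) \geq T$.
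\end{problem}

Adding $1$ to every entry adds $k$ to $\stair(a)$, so allowing negative entries gives an equivalent problem. The next lemma collects standard transformations, which we spell out in Appendix~\ref{app:strings}.

\begin{lemma}\label{lem:strings}
Staircase, longest increasing subsequence, longest common subsequence, and edit distance are equivalent under logspace many-one reductions.
\end{lemma}

\subsection{From Staircases to Elections}\label{sec:windows}

Let $m = k\ell$, and identify cell $(r,j)$ with candidate $c = r\ell + j$. We place voters at \emph{positions} $0, \ldots, m+\ell-2$. The \emph{window} of candidate $c$ is the set of positions $\{c, \ldots, c+\ell-1\}$.

\begin{observation}\label{obs:windows}
A set of $k$ candidates has pairwise disjoint windows if and only if it is a staircase.
\end{observation}
\begin{proof}
Let the candidates be $c_0 < \cdots < c_{k-1}$ and put $x_r = c_r - r\ell$. We always have $x_0 \geq 0$ and $x_{k-1} \leq \ell-1$. The windows are disjoint exactly when $c_{r+1} - c_r \geq \ell$ for all $r$, that is, when the $x_r$ are nondecreasing.
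\end{proof}

\begin{lemma}\label{lem:hard}
Staircase reduces to the CC score problem for votes that are both single-peaked and single-crossing.
\end{lemma}
\begin{proof}
A voter at position $p$ approves the candidates whose windows contain $p$, namely those $c$ with $p-\ell < c \leq p$. Such votes are single-peaked and single-crossing. The committee size is $k$.

Let $a_c$ be the entry in cell $c$ and let $A = \sum_c a_c$. For $0 \leq p \leq m+\ell-1$, let $\Phi(p)$ be the sum of the $a_c$ with $c \leq p-\ell$ and $c \equiv p \pmod{\ell}$. Then $0 \leq \Phi(p) \leq A$ and $\Phi(c+\ell) - \Phi(c) = a_c$. At position $p$ we place
\begin{equation}\label{eq:mult}
n_p = 2A+1 + \Phi(p+1) - \Phi(p) \geq A+1
\end{equation}
voters. The sum over a window telescopes, and so candidate $c$ has $\ell(2A+1) + a_c$ supporters.

By Observation~\ref{obs:windows}, a staircase $W$ has score $m(2A+1) + \sum_{c \in W} a_c$. In any other committee two windows share a position, so its score is at most $m(2A+1) + A - (A+1)$. Therefore
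\begin{equation}\label{eq:opt}
\opt = m(2A+1) + \stair(a).
\end{equation}
All of these numbers are polynomially bounded and computable in logarithmic space.
\end{proof}

\begin{example}
For $a = \left(\begin{smallmatrix} 0 & 1 \\ 1 & 0 \end{smallmatrix}\right)$, the ballots $\{0\}$, $\{0,1\}$, $\{1,2\}$, $\{2,3\}$, and $\{3\}$ are cast $5$, $5$, $6$, $5$, and $5$ times. The staircases $\{0,2\}$ and $\{1,3\}$ win with score $21$. The committee $\{1,2\}$ collects both ones, but it is not a staircase and its score is $16$.
\end{example}

\subsection{From Elections to Staircases}

\begin{lemma}\label{lem:scsp}
A single-crossing election can be transformed in logarithmic space into a single-peaked election with the same value of $\opt$. A winning committee of the new election, padded to size $k$, wins the original election.
\end{lemma}
\begin{proof}
Delete every candidate whose set of supporters is a proper subset of another candidate's, or equals that of a candidate listed earlier. If fewer than $k$ candidates remain, lower $k$ to their number. Every deleted candidate is dominated by a remaining one, so $\opt$ is unchanged.

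The remaining intervals of voters are not nested, so sorting them by left endpoint also sorts them by right endpoint. The intervals that contain a given voter are then the intersection of a prefix and a suffix of this order.
\end{proof}

\begin{lemma}\label{lem:easy}
The CC score problem for single-peaked votes reduces to Staircase. If Staircase is in \logsp, then SP-CC can be solved in logarithmic space.
\end{lemma}
\begin{proof}
Number the candidates $1, \ldots, m$ along the axis. Discard the empty votes, and let $n$ be the number of remaining votes $[s,t]$. We proceed in three steps.

\emph{Step 1: removing the order of the committee.}
For $x \in \{0, \ldots, m\}^k$, put $x_0 = 0$ and $x_{k+1} = m+1$, and define
\[
F(x) = n - \sum_{[s,t]} \sum_{r=0}^{k} \ind{x_r < s}\,\ind{x_{r+1} > t}.
\]
If a vote contains no $x_r$, then the sequence jumps over it upward at least once. So $F(x)$ is at most the number of votes hit by the nonzero entries among $x_1, \ldots, x_k$. Equality holds when $x$ is sorted. Hence $\max_x F(x) = \opt$.

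Substitute $\ind{x_r < s} = 1 - \ind{x_r \geq s}$. The constants from the terms with $r = k$ cancel $n$, and we obtain
\[
F(x) = \sum_{r=1}^{k} \sum_{j=1}^{m} \alpha_{r,j}\, \ind{x_r \geq j}
+ \sum_{r=1}^{k-1} \sum_{i,j=1}^{m} \beta_{i,j}\, \ind{x_r \geq i}\,\ind{x_{r+1} \geq j}.
\]
Here $\beta_{i,j} \geq 0$ is the number of votes $[i,j-1]$. The integer $\alpha_{r,j}$ is minus the number of votes that end at $j-1$, plus, if $r = k$, the number of votes that start at $j$.

\emph{Step 2: drawing $F$ in the plane.}
For each term of this expression, create a weighted point:
\begin{align*}
e_{r,j} &= \bigl(rm+j,\ (k-r)m+j\bigr) && \text{with weight } \alpha_{r,j},\\
g_{r,i,j} &= \bigl((r+1)m+j,\ (k-r)m+i\bigr) && \text{with weight } \beta_{i,j}.
\end{align*}
Order the points coordinatewise. The points at or below $e_{r,j}$ are the $e_{r,j'}$ with $j' \leq j$. The points at or below $g_{r,i,j}$ are the $e_{r,i'}$, $e_{r+1,j'}$, and $g_{r,i',j'}$ with $i' \leq i$ and $j' \leq j$.

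It follows that, for every $x$, the points whose indicators equal $1$ form a downward closed set of weight $F(x)$. Conversely, given a downward closed set, let $x_r$ be the number of points $e_{r,j}$ in it. The set can contain $g_{r,i,j}$ only if $x_r \geq i$ and $x_{r+1} \geq j$. Since $\beta_{i,j} \geq 0$, its weight is at most $F(x)$. So $\opt$ is the maximum weight of a downward closed set.

All coordinates lie between $1$ and $K = (k+1)m$. A set of points is downward closed exactly when it consists of the points $(u,v)$ with $v \leq y_u$, for some $K \geq y_1 \geq \cdots \geq y_K \geq 0$. For $1 \leq u \leq K$ and $0 \leq y \leq K$, let the entry of $a$ in row $K-u$ and column $y$ be the total weight of the points $(u,v)$ with $v \leq y$. Then $\stair(a) = \opt$. Every entry is polynomially bounded and computable in logarithmic space.

\emph{Step 3: finding a committee.}
Let $\wedge$ and $\vee$ denote coordinatewise minimum and maximum. Since $\beta_{i,j} \geq 0$, the inequality $F(x \wedge y) + F(x \vee y) \geq F(x) + F(y)$ holds term by term. So the maximizers of $F$ are closed under $\wedge$, and there is a least maximizer $x^*$.

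We have $x^*_r \geq j$ if and only if every maximizer has $x_r \geq j$. This holds if and only if subtracting $1$ from $\alpha_{r,j}$ lowers the maximum of $F$. Step 2 works for arbitrary $\alpha$, so if Staircase is in \logsp, then we can recompute any $x^*_r$ in logarithmic space when it is needed. By Step 1, the nonzero entries of $x^*$ hit $\opt$ votes. We output them without repetitions and pad the committee to size $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Lemmas~\ref{lem:hard}, \ref{lem:scsp}, and~\ref{lem:easy} give a cycle of reductions through Staircase and the three score problems, and Lemma~\ref{lem:strings} adds the string problems. If these problems are in \logsp, then Lemmas~\ref{lem:scsp} and~\ref{lem:easy} solve SP-CC and SC-CC in logarithmic space. Conversely, $\opt$ can be computed in logarithmic space from any winning committee.
\end{proof}

\section{Depth Lower Bounds}\label{sec:depth}

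\subsection{Formulas for Staircases}

Both of our $\Omega(\log^2)$ bounds come from one lemma about staircases. Its proof uses the \emph{reversible pebble game}. A configuration is a set $U$ of positive integers, and play starts from $\emptyset$. A move adds or removes an element $r$, and it is legal if $r = 1$ or $r-1 \in U$. We recall the proof of the following fact in Appendix~\ref{app:pebble}.

\begin{lemma}[\cite{ltv,cdg}]\label{lem:pebble}
If every configuration of a play has at most $d$ elements, then none of them contains $2^d$.
\end{lemma}

\begin{lemma}\label{lem:formula}
Let $d \geq 1$ and $N = 8^d+2$. Every monotone formula that decides whether an $N \times N$ Boolean matrix contains a staircase of ones has at least $2^{d^2-1}$ occurrences of variables.
\end{lemma}
\begin{proof}
Let $h = 2^d$ and $w = h^2$, so that $N = hw+2$. For $1 \leq r \leq h$, let $B_r = \{(r-1)w+1, \ldots, rw\}$, and let $B = B_1 \times \cdots \times B_h$.

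\emph{Accepted inputs.}
For $u \in B$, put $u_0 = -1$ and $u_{h+1} = u_{h+2} = N-1$. Define
\[
P(u) = \{ (i,u_r) \mid r \in \{1,3,\ldots,h+1\},\ u_{r-1} < i \leq u_{r+1} \}.
\]
This is a staircase, so the formula accepts the matrix whose ones are $P(u)$.

\emph{Rejected inputs.}
For $v \in B$, put $v_{-1} = v_0 = 0$ and $v_{h+1} = N$. Define
\[
Q(v) = \{ (v_r,j) \mid r \in \{0,2,\ldots,h\},\ v_{r-1} \leq j < v_{r+1} \}.
\]
If a staircase $x$ avoided $Q(v)$, then by induction $x_{v_r} \geq v_{r+1}$ for $r = 0, 2, \ldots, h$. For $r = h$ this is impossible. So the formula rejects the matrix whose zeros are $Q(v)$.

For a pair $(u,v)$ and $0 \leq r \leq h+1$, let $b_r = \ind{u_r \geq v_r}$ if $r$ is odd and $b_r = \ind{u_r < v_r}$ if $r$ is even. For a cell $c$, let $R_c = \{u \mid c \in P(u)\} \times \{v \mid c \in Q(v)\}$.

\begin{claim}\label{clm:cell}
For every cell $c$ there is an $r \in \{1, \ldots, h+1\}$ such that $b_{r-1} = 1$ and $b_r = 0$ throughout $R_c$.
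\end{claim}
\begin{proof}
Let $(u,v) \in R_c$. Then $c = (v_e,u_o)$ for an even $e$ and an odd $o$, where
\[
u_{o-1} < v_e \leq u_{o+1} \quad\text{and}\quad v_{e-1} \leq u_o < v_{e+1}.
\]
The blocks are disjoint, so $c$ alone determines $e$ and $o$. The blocks are also increasing, so the first condition forces $e = o \pm 1$. If $e = o+1$, then $u_o \geq v_o$ and $u_e \geq v_e$, and we take $r = e$. If $e = o-1$, then $u_e < v_e$ and $u_o < v_o$, and we take $r = o$.
\end{proof}

Let $\mathcal{U}$ be the family of configurations that can be reached without ever having more than $d$ elements. By Lemma~\ref{lem:pebble}, they are subsets of $\{1, \ldots, h-1\}$. Define a real matrix $M$ indexed by $B \times B$:
\[
M(u,v) = \sum_{U \in \mathcal{U}}\ \prod_{r \in \{1,\ldots,h\} \setminus U} (b_r - 1).
\]
The term for $U$ is a Kronecker product of $h$ matrices of size $w \times w$. Its $r$th factor is the all-ones matrix $J$ if $r \in U$. Otherwise it is the matrix $G_r$ whose $(u_r,v_r)$ entry is $b_r - 1$.

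\begin{claim}\label{clm:large}
$M$ has rank at least $w^h/2$.
\end{claim}
\begin{proof}
Let $Z$ be the space of vectors in $\mathbb{R}^w$ whose coordinates sum to zero. For even $r$, the matrix $G_r$ is triangular and invertible. For odd $r$, its kernel is spanned by the first unit vector, which is not in $Z$. So every $G_r$ is injective on $Z$, whereas $J$ vanishes on $Z$. On $Z^{\otimes h}$ only the term for $U = \emptyset$ survives, and it is injective. The rank is therefore at least $(w-1)^h \geq w^h(1-h/w) \geq w^h/2$.
\end{proof}

\begin{claim}\label{clm:small}
For every cell $c$, the submatrix of $M$ on $R_c$ has rank at most $w^h/h^d$.
\end{claim}
\begin{proof}
Take $r$ from Claim~\ref{clm:cell}. If $r = h+1$, then $b_h = 1$. No $U$ contains $h$, so every term vanishes.

Now let $r \leq h$. If $r \geq 2$, the terms with $r-1 \notin U$ vanish. In every remaining $U$ it is legal to add or remove $r$. Pair each remaining $U$ that has $r \notin U$ and fewer than $d$ elements with $U \cup \{r\}$. This uses every remaining set that contains $r$. Paired terms cancel, since $b_r - 1 = -1$.

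The unpaired sets have exactly $d$ elements, so there are at most $h^d$ of them. Each of their terms has $d$ factors $J$, and so has rank at most $w^{h-d}$. Finally, $h^d w^{h-d} = w^h/h^d$.
\end{proof}

We finish with the rank argument of~\cite{razborov}. To each gate we assign a rectangle $X \times Y$ such that the gate accepts the inputs indexed by $X$ and rejects those indexed by $Y$. The output gets $B \times B$. An OR gate divides its rectangle between its children by splitting $X$, and an AND gate does so by splitting $Y$. The rectangles at the leaves partition $B \times B$. A constant gets an empty rectangle, and an occurrence of the variable $c$ gets a subrectangle of $R_c$. Rank is subadditive, so Claims~\ref{clm:large} and~\ref{clm:small} show that there are at least $h^d/2 = 2^{d^2-1}$ occurrences.
\end{proof}

\subsection{Monotone Circuits}

In the lower bounds below, we reach exactly $n$ voters and $n$ candidates by appending zero rows and columns to the approval matrix. This preserves both the axes and $\opt$.

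\begin{proof}[Proof of Theorem~\ref{thm:mono}, part 1]
We prove the lower bound for votes that lie in both domains, and the upper bound for all single-crossing votes.

Take the largest $d$ such that $N = 8^d+2$ satisfies $N^2+N-1 \leq n$. Then $d = \Theta(\log n)$. Use the candidates and positions of Section~\ref{sec:windows} with $k = \ell = N$, and put one voter at each position. Given a Boolean matrix $z$, let candidate $c$ be approved by its whole window if $z_c = 1$, and by all but the last position of its window if $z_c = 0$.

These votes are single-crossing. They are also single-peaked, since voter $p$ approves the candidates $c$ with $p-\ell+1 < c \leq p$ and possibly candidate $p-\ell+1$. Neither axis depends on $z$, and every approval bit is a constant or a variable $z_c$.

A committee hits $T = k\ell$ votes exactly when its windows are whole and disjoint. By Observation~\ref{obs:windows}, such a committee exists exactly when $z$ contains a staircase of ones. By Lemma~\ref{lem:formula}, the depth is at least $d^2-1$.

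For the upper bound, we sweep along the voter axis, much as in Algorithm~2 of~\cite{fhh}. A state records the next voter, a current candidate (initially none), the number of candidates adopted, and the number of voters counted. In one step we may skip the voter, or count and pass the voter if she approves the current candidate, or adopt a new current candidate. At most $k$ adoptions are allowed.

If a run counts $T$ voters, then $\opt \geq T$. Conversely, fix a winning committee. Whenever the next voter is hit by the committee but does not approve the current candidate, adopt a member that she approves. The interval of the abandoned candidate has ended, so no member is adopted twice. This run counts $\opt$ voters.

So $\opt \geq T$ is a reachability question in a graph of polynomial size, in which each edge is either always present or controlled by one approval bit. Repeated Boolean squaring answers it with a monotone circuit of polynomial size and depth $O(\log^2 n)$.
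\end{proof}

For single-peaked votes we use set disjointness. Alice and Bob hold $x, y \in \{0,1\}^q$ and must decide whether $x_i = y_i = 1$ for some $i$. Every protocol with shared randomness and error at most $1/3$ exchanges $\Omega(q)$ bits~\cite{ks}.

\begin{proof}[Proof of Theorem~\ref{thm:mono}, part 2]
For the upper bound, we test each of the at most $2^n$ committees with a sorting network and take the OR. The depth is $n + O(\log^2 n)$.

For the lower bound, let $q = \lfloor (n-2)/3 \rfloor$, $k = q+1$, and $T = 2q+2$. Suppose that we have a circuit of depth $D$. Given $x$ and $y$, put $x_0 = y_0 = 1$. For $0 \leq i \leq q$ there are candidates $c_i, c'_i$ and voters $u_i, v_i, w_i$, except that $v_0$ is omitted. Let $C$ be the set of these candidates. Each player builds an election with the following votes.
\[
\begin{array}{l|ccc}
 & u_i & v_i & w_i \\ \hline
\text{Alice, } x_i = 0 & \{c_i\} & \{c_i\} & \emptyset \\
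\text{Alice, } x_i = 1 & \{c'_i\} & \emptyset & \{c'_i\} \\ \hline
\text{Bob, } y_i = 0 & C & \{c_i\} & \{c'_i\} \\
\text{Bob, } y_i = 1 & \{c_i\} & C & \{c'_i\}
\end{array}
\]
Alice's election has $\opt = 2k = T$. In Bob's election, $q$ voters approve all of $C$ and every candidate in $C$ has exactly one other supporter, so $\opt = q+k < T$. Both elections are single-peaked for every order of $C$.

The players use shared randomness to permute these voters and candidates uniformly, applying the same permutations to both elections. The circuit then accepts Alice's input and rejects Bob's. As in~\cite{kw}, they walk down from the output, always staying at a gate that is $1$ for Alice and $0$ for Bob. Alice chooses the child at OR gates and Bob at AND gates. After at most $D$ bits, they know an approval that is present for Alice and absent for Bob.

By the table, these approvals are exactly the pairs $(u_i,c'_i)$ with $x_i = y_i = 1$. If the sets are disjoint, the players therefore find $i = 0$. Suppose instead that $x_i = y_i = 1$ for some $i \geq 1$. Exchanging $u_0, w_0, c_0, c'_0$ with $u_i, w_i, c_i, c'_i$ leaves both elections unchanged. Composing the random permutations with this exchange thus leaves the circuit's inputs unchanged, and it swaps the outcomes $0$ and $i$. So these outcomes are equally likely, and $0$ has probability at most $1/2$.

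The players run this protocol twice and answer ``disjoint'' if they find $0$ both times. The error is at most $1/4$, and so $2D = \Omega(q) = \Omega(n)$.
\end{proof}

\subsection{Dynamic Programs}

The inputs of a $(\max,+)$-circuit may have negative coefficients, so the circuit need not be monotone. We show that it can nevertheless be converted into a monotone formula.

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
For the upper bound, the deletions of Lemma~\ref{lem:scsp} can be made on the list of ballots, independently of the multiplicities. So we may assume that the list is single-peaked. As in Algorithm~1 of~\cite{fhh}, $\opt$ is the maximum of $\sum_{r=1}^k \gamma(c_{r-1},c_r)$ over $0 = c_0 < c_1 < \cdots < c_k \leq m$, where $\gamma(c,c')$ counts the votes $[s,t]$ with $c < s \leq c' \leq t$. Each $\gamma(c,c')$ is linear in the multiplicities. Maximize over the last member, then over the middle member, and recurse on the two halves. This gives $O(\log m)$ levels, each of depth $O(\log m)$.

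For the lower bound, take the largest $d$ such that $N = 8^d+2$ satisfies $N^2 \leq m$. Use the ballots of Lemma~\ref{lem:hard} with $k = \ell = N$, and leave any extra candidates unapproved. Suppose that we have a circuit of depth $D$. The multiplicities~\eqref{eq:mult} are affine in $a$. By~\eqref{eq:opt}, substituting them and adding one more input gives a formula with $S \leq 2^D+1$ affine leaves that computes $\stair(a)$ for all nonnegative integer matrices $a$.

We first simplify this formula. Delete the constant term of every leaf. If the old formula computes $f$, then the new one computes $\lim_{\tau \to \infty} f(\tau a)/\tau$. This equals $\stair(a)$ for nonnegative integer matrices, and so, by homogeneity and continuity, for all real $a \geq 0$.

Next, at every $\max$ gate whose children differ at the all-ones matrix $J$, keep only the larger child. This does not change the function near $J$. Each node $g$ now computes the maximum of a finite set $\Lambda_g$ of linear forms, obtained by taking unions at $\max$ gates and pairwise sums at $+$ gates. All forms in $\Lambda_g$ have the same value at $J$. So the function $f_1$ at the root satisfies $f_1(J+\epsilon a) = k + \epsilon f_1(a)$ for all $\epsilon > 0$. The same identity holds for $\stair$, and the two functions agree near $J$. Hence $f_1(a) = \stair(a)$ for every real matrix $a$.

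View linear forms as vectors, and let $\Lambda$ be the set at the root. We have shown that $\Lambda$ and the set of incidence vectors of staircases have the same maximum in every direction. So they have the same convex hull. The incidence vectors are $0/1$ vectors, so they are vertices of this hull and belong to $\Lambda$. Also, every $\lambda \in \Lambda$ is a convex combination of them, so $\lambda \geq 0$ and its support $\supp(\lambda)$ contains a staircase. Therefore a set $z$ of cells contains a staircase if and only if $\supp(\lambda) \subseteq z$ for some $\lambda \in \Lambda$.

We now express this condition by a monotone formula. Let $\mu_g$ be the coordinatewise minimum of $\Lambda_g$. Let $\varphi_g(z)$ say that $\supp(\lambda-\mu_g) \subseteq z$ for some $\lambda \in \Lambda_g$. For a vector $\nu$, let $z^{\nu}$ be the AND of the variables in $\supp(\nu)$. At a leaf, $\varphi_g = 1$. The support of a sum of nonnegative vectors is the union of their supports, so for a gate $g$ with children $g'$ and $g''$ we have
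\[
\varphi_g =
\begin{cases}
\varphi_{g'} \wedge \varphi_{g''} & \text{if $g$ is a $+$ gate,}\\
(\varphi_{g'} \wedge z^{\mu_{g'}-\mu_g}) \vee (\varphi_{g''} \wedge z^{\mu_{g''}-\mu_g}) & \text{if $g$ is a $\max$ gate.}
\end{cases}
\]
At the root $g$ we have $\mu_g \geq 0$, and so $\varphi_g \wedge z^{\mu_g}$ decides whether $z$ contains a staircase. Each of the fewer than $2S$ nodes accounts for at most one conjunction $z^\nu$, which has at most $m$ variables. Lemma~\ref{lem:formula} gives $2Sm \geq 2^{d^2-1}$, and so $D = \Omega(\log^2 m)$.
\end{proof}

\section{Threshold Rules}\label{sec:threshold}

Section~\ref{sec:equiv} shows that the interaction between consecutive members of a CC committee can be drawn in the plane. With a threshold of two or more, it can encode an arbitrary graph. We call a vote \emph{satisfied} if it contains at least $\theta$ committee members.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
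For the upper bounds, we follow Algorithm~1 of~\cite{fhh}. Guess $0 = c_0 < c_1 < \cdots < c_k$ along the axis, remembering only the last $\theta+1$ values. When $c_r$ is guessed and $r \geq \theta$, count the votes $[s,t]$ with $c_{r-\theta} < s \leq c_{r-\theta+1}$ and $t \geq c_r$. Each satisfied vote is counted once, at its $\theta$th committee member. So the score problem is in \nl. For \optl, first guess and output the score, then output the members, all as binary numbers of fixed width. Accept if the guessed score was right.

For hardness, we reduce from directed reachability. Suppose that we are given a graph on $\{1, \ldots, w\}$, where $w \geq 2$, with source $1$ and target $w$. Add a loop at every vertex. Let $E_1$ be the set of edges that leave $1$, let $E_{2w}$ be the set of edges that enter $w$, and let $E_2, \ldots, E_{2w-1}$ be the set of all edges. The target is reachable if and only if there is a walk of $2w$ steps whose $i$th edge lies in $E_i$.

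\emph{Candidates.}
The axis consists of the blocks
\[
P_0 \quad S_1\, F_1\, S'_1 \quad P_1 \quad \cdots \quad S_w\, F_w\, S'_w \quad P_w .
\]
Each $P_i$ consists of $w$ consecutive \emph{groups} of $\theta$ candidates. Each $S_i$ and $S'_i$ has $w$ candidates, and each $F_i$ has $\theta-1$ candidates. Within a block, we number groups and candidates from left to right. Let $k = \theta(w+1) + (\theta+1)w$.

\emph{Votes.}
For $1 \leq i,a,b,j \leq w$, define
\[
f_{i,a}(j) = w+1-j + \ind{(a,j) \in E_{2i-1}}, \qquad
g_{i,b}(j) = j + \ind{(j,b) \in E_{2i}},
\]
and put $f_{i,a}(w+1) = g_{i,b}(0) = 0$. Then $f_{i,a}$ is nonincreasing and $g_{i,b}$ is nondecreasing. There are three kinds of votes, all of which are intervals.

The \emph{light} votes are the following, for each $i \geq 1$.
\begin{itemize}
\item For all $a$ and $j$, there are $f_{i,a}(j) - f_{i,a}(j+1)$ votes that run from the second candidate of group $a$ of $P_{i-1}$ to candidate $j$ of $S_i$.
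\item For all $a$, there are $\sum_{a' \geq a} f_{i,a'}(1)$ votes for group $a$ of $P_{i-1}$.
\item For all $b$ and $j$, there are $g_{i,b}(j) - g_{i,b}(j-1)$ votes that run from candidate $j$ of $S'_i$ to the next-to-last candidate of group $b$ of $P_i$.
\item For all $b$, there are $\sum_{b' \leq b} g_{i,b'}(w)$ votes for group $b$ of $P_i$.
\end{itemize}
The \emph{medium} ballots are all the groups and, for each $i$ and each $1 \leq j < w$, the \emph{link} from candidate $j+1$ of $S_i$ to candidate $j$ of $S'_i$. Each is cast $M_2$ times, where $M_2$ is one more than the number of light votes. The \emph{heavy} ballots are the $3w+1$ sets $P_i$, $S_i \cup F_i$, and $F_i \cup S'_i$. Each is cast $M_1$ times, where $M_1$ is one more than the number of light and medium votes. A winning committee thus maximizes first the number of satisfied heavy ballots, then that of medium ballots, and then that of light votes.

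\emph{Heavy ballots.}
To satisfy them all, a committee needs $\theta$ members in each $P_i$ and at least $2\theta - (\theta-1) = \theta+1$ members in each $S_i \cup F_i \cup S'_i$. By the choice of $k$, these bounds must hold with equality. So all heavy ballots are satisfied exactly when the committee consists of $\theta$ candidates from each $P_i$, all of each $F_i$, one candidate $x_i$ from each $S_i$, and one candidate $y_i$ from each $S'_i$.

\emph{Medium ballots.}
Such a committee satisfies at most one group in each $P_i$. It satisfies the $j$th link from $S_i$ to $S'_i$ unless $x_i \leq j < y_i$. So it satisfies at most $(w+1) + w(w-1) = w^2+1$ medium ballots. Equality holds exactly when its members in each $P_i$ form a group, say group $a_i$, and $y_i \leq x_i$ for all $i$.

\emph{Light votes.}
Consider a committee that meets all of these conditions, and a vote from the first item with parameters $a$ and $j$. If $a < a_{i-1}$, the vote is satisfied. If $a > a_{i-1}$, it contains at most one member, and since $\theta \geq 2$ it is not satisfied. If $a = a_{i-1}$, it is satisfied exactly when $x_i \leq j$. So the first two items together contribute $\sum_a f_{i,a}(1) + f_{i,a_{i-1}}(x_i)$. Symmetrically, the last two contribute $\sum_b g_{i,b}(w) + g_{i,a_i}(y_i)$. With $H_i = \sum_a f_{i,a}(1) + \sum_b g_{i,b}(w)$, the total for $i$ is
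\[
H_i + w + 1 + (y_i - x_i) + \ind{(a_{i-1},x_i) \in E_{2i-1}} + \ind{(y_i,a_i) \in E_{2i}}.
\]
This is at most $H_i + w + 3$, with equality exactly when $x_i = y_i$ and both edges are present.

Hence some committee satisfies at least
\[
(3w+1)M_1 + (w^2+1)M_2 + \sum_{i=1}^{w} (H_i + w + 3)
\]
votes if and only if there is a walk $a_0, x_1, a_1, \ldots, x_w, a_w$ of the required form. All multiplicities are polynomially bounded and computable in logarithmic space.
\end{proof}

\section{Conclusion and Future Work}

We examined three ways in which the \optl\ bound for SP-CC and SC-CC might be improved. It can be lowered to logarithmic space exactly when edit distance is in logarithmic space. The depth that it provides cannot be lowered by monotone circuits or by $(\max,+)$-circuits. And for single-peaked votes, its extension to higher thresholds cannot be lowered to logarithmic space unless $\logsp = \nl$.

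We have not shown that CC itself is \nl-hard in these domains. By Theorem~\ref{thm:equiv}, that is the same question as for longest increasing subsequence. Our depth bounds also say nothing about general circuits, and the single-peaked case shows that negation can help a great deal. Two questions seem more approachable. What is the complexity of the threshold rules for single-crossing votes? And does SP-CC on a fixed axis need monotone circuits of superpolynomial size?

\appendix

\section{Reductions Between the String Problems}\label{app:strings}

We write LIS for the length of a longest strictly increasing subsequence, LCS for the length of a longest common subsequence, and ED for edit distance with unit-cost insertions, deletions, and substitutions. The decision problems ask whether $\mathrm{LIS} \geq T$, $\mathrm{LCS} \geq T$, and $\mathrm{ED} \leq T$.

\begin{proof}[Proof of Lemma~\ref{lem:strings}]
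Each transformation below needs only a constant number of counters.

\emph{LIS to Staircase.}
Replace the terms by their ranks, giving later copies of a value smaller ranks. This yields a permutation with the same LIS. For its permutation matrix $a$, we have $\stair(a) = \mathrm{LIS}$.

\emph{Staircase to LIS.}
Go through the rows in increasing order, and through the columns of each row in decreasing order. For cell $(r,j)$, write $a(r,j)$ copies of $j$. A nondecreasing subsequence uses at most one column in each row, so the longest one has length $\stair(a)$. Replace the value $j$ at position $p$ by $jK+p$, where $K$ exceeds the length of the sequence. The nondecreasing subsequences become exactly the increasing ones.

\emph{LIS to LCS.}
Compare the sequence with the sorted list of its distinct values.

\emph{LCS to LIS}~\cite{hs}.
Replace each symbol of the first string by the decreasing list of its positions in the second string.

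\emph{LCS to ED.}
Given $x$ and $y$, obtain $y'$ by inserting $|x|$ copies of a new symbol before and after every symbol of $y$. Each unmatched symbol of $y'$ costs one operation, and the unmatched symbols of $x$ can all be aligned with new symbols. So $\mathrm{ED}(x,y') = |y'| - \mathrm{LCS}(x,y)$.

\emph{ED to LCS}~\cite{tiskin}.
Obtain $x'$ and $y'$ by inserting a new symbol $\#$ before every symbol of $x$ and $y$. Fix an order-preserving matching of $\mu$ pairs of equal symbols of $x$ and $y$. It leaves $\mu+1$ pairs of gaps, with lengths $(g_i,g'_i)$. Its longest extension by matches of $\#$ has length $2\mu + \sum_i \min(g_i,g'_i)$. Rewriting the gaps costs $\sum_i \max(g_i,g'_i)$. These two numbers sum to $|x|+|y|$. Optimizing over the matching gives $\mathrm{ED}(x,y) = |x|+|y| - \mathrm{LCS}(x',y')$.
\end{proof}

\section{The Reversible Pebble Game}\label{app:pebble}

\begin{proof}[Proof of Lemma~\ref{lem:pebble}]
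We use induction on $d$. The case $d = 0$ is trivial. Let $d \geq 1$ and $h = 2^{d-1}$, and suppose that a play with at most $d$ elements contains $2h$ at time $\tau$. Let $\sigma < \tau$ be the last earlier time at which no element exceeds $h$. The next move adds $h+1$, so $h$ is present at time $\sigma+1$. From time $\sigma+1$ to time $\tau$ some element exceeds $h$, and so at most $d-1$ elements lie in $\{1, \ldots, h\}$.

The moves above $h$ between times $\sigma$ and $\tau$, shifted down by $h$, form a legal play that reaches $h$. By induction, this play has $d$ elements at some time $\rho$ with $\sigma < \rho \leq \tau$. At that time, the original configuration has no element in $\{1, \ldots, h\}$. Now run the moves in $\{1, \ldots, h\}$ backward from time $\rho$ to time $\sigma+1$. This is a legal play that starts from $\emptyset$ and reaches $h$ with at most $d-1$ elements, which contradicts the induction hypothesis.
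\end{proof}

\end{document}
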